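# The features of random strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of incremental compression, a feature of a string $x$ is a program $f$ that restores $x$ from a residual $r$ with $l(f)+l(r)<l(x)$. Features are meant to formalize non-random properties. We ask what features a random string has, and find that long shortest features occur only in random strings, where they are common. Their lengths obey a coding theorem: on every universal machine, greedy decomposition of a random string of random length about $2^\nu$ yields features of lengths about $2^{i_1},\dots,2^{i_t}$ with probability $\Theta(2^{-K(i_1,\dots,i_t\mid\nu)})$. We also characterize the strings that have features and show that the number of shortest features is bounded by a constant. Finally, the shortest descriptive map of an $n$-bit string has worst-case length $(2+o(1))\log\log n$. The previous bounds on the last two quantities were $n^{O(1)}$ and $O(\log n)$.

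## 1 Introduction

A short description is easier to find if it can be found piece by piece. Franz, Antonenko and Soletskyi [5] turned this idea into a theory. A string is split into a *feature* and a shorter *residual*, which a *descriptive map* computes from the string. The shortest feature is chosen, and the process is repeated on the residual. They proved that the pieces are nearly independent, and they related features to Martin-Löf tests.

The theory is most useful when the pieces have intermediate size. How often this happens is left open in [5, Section 6.2], because the distribution of feature lengths was unknown.

Every compressible string has a feature, and [5, Section 3.6] treats the two conditions as interchangeable. We ask about the other direction: **can a random string have features, and what do they look like?** It can, because the length of the residual may carry information about the string.

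Storing information in a length is an old device. It underlies Martin-Löf's complexity oscillations [8], and it is the reason for the failure of $C(a,b)\le C(a)+K(b\mid a)+O(1)$ noted by Bauwens and Shen [2]. The device saves only logarithmically many bits. We show that it nevertheless governs features of all sizes up to linear.

Our contributions are the following. All of them hold for every choice of the universal machine in [5].

- We determine the best compression achievable by one feature up to an additive constant. It is essentially the randomness deficiency of the string plus that of its length (Theorem 3.1, Corollary 3.1).
- Shortest features of compressible strings have bounded length (Theorem 3.2). Every string has $O(1)$ shortest features (Theorem 3.3), which improves the polynomial bound of [5, Theorem 3.2].
- The shortest descriptive map has length at most $2\log\log n+O(1)$, and the factor $2$ is optimal (Theorems 3.4 and 3.5). The bound in [5, Theorem 3.4] is $O(\log n)$.
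- Our main result is that the orders of magnitude of the feature lengths follow the universal distribution (Theorem 4.1). In particular, for each $t$, a positive fraction of all strings splits off $t$ features of linear length.
- A random string whose length $n$ is a power of two splits into $\Theta(\log n)$ features, whose cumulative length grows exponentially (Theorem 4.2).

Section 2 introduces the tools. Section 3 treats a single compression step and Section 4 treats whole decompositions. Section 5 discusses what the results say about the notion of a feature.

## 2 Main idea, definitions and basic properties

### 2.1 Main idea

**Example.** Let $x$ be any string whose length $n$ is a large multiple of $2^a$. Read its first $a$ bits as a number $w$, and write $x=wrq$ with $l(r)=n-2^{a+1}+w$. The length of $r$ reveals both $n$ and $w$. A program containing only $a$ and $q$ therefore restores $x$ from $r$. It has length $l(q)+O(\log a)$, so it is a feature once $a$ is a large constant.

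Here $2^a$ residual lengths *point* to one string length. But a residual length has limited capacity: on average it can serve only half of the strings of one length. If all strings in an interval of $W$ lengths have features, many of them must use residual lengths at distance $\Omega(W)$. The bits missing from such a residual have to sit in the feature.

Long shortest features thus appear when distant residual lengths point to a whole interval. Announcing the distance $2^i$ takes about $K(i\mid\nu)$ binary digits of the length, and this is the origin of the universal distribution.

### 2.2 Preliminaries

Strings are binary, $l(x)$ is the length of $x$, and logarithms have base 2. As in [5], $U$ is a universal prefix machine, $f(r):=U(\langle r,f\rangle)$, and $K(x\mid r)=\min\{l(f):f(r)=x\}$. We use two properties of $U$. First, for each $r$ the programs $f$ with $f(r)$ defined are nonempty and form a prefix-free set, so that

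$$\sum_{f:\ f(r)\text{ defined}}2^{-l(f)}\le 1. \tag{1}$$

Second, an algorithm that receives $r$ and reads a self-delimiting input $q$ is simulated by a program of length $l(q)+O(1)$. Constants may depend on $U$.

Plain complexity is denoted by $C$, and $d(x):=l(x)-C(x)$ is the randomness deficiency. For a number $n$, $d(n)$ refers to its binary expansion. We use three standard facts [7].

- **Coding theorem.** If $\mu(x\mid y)\ge0$ is lower semicomputable and $\sum_x\mu(x\mid y)\le1$ for all $y$, then $\mu(x\mid y)=O(2^{-K(x\mid y)})$.
- **Symmetry of information.** $K(x,y\mid z)=K(x\mid z)+K(y\mid x,K(x\mid z),z)+O(1)$.
- **Levin's formula.** $C(x)=K(x\mid C(x))+O(1)$.

### 2.3 Definitions

**Definition 2.1.** A **step** from $x$ is a pair $(f,r)$ with $f(r)=x$ and $l(f)+l(r)<l(x)$. Following [5], $f$ is then a **feature** of $x$ and $r$ is a **residual**. A program $f'$ is a **descriptive map** for $f$ if $(f,f'(x))$ is a step from $x$. We write $\varphi(x)$ for the length of a shortest feature, with $\varphi(x)=\infty$ if there is none.

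The **gain** of a step is $l(x)-l(f)-l(r)\ge1$. Its **scale** is $\lfloor\log l(f)\rfloor$. Its **room** is $l(x)-l(f)-1$, the largest residual length that the compression condition allows for $f$.

**Definition 2.2.** A **chain** from $x=r_0$ is a sequence $(f_1,r_1),\dots,(f_s,r_s)$ in which $(f_k,r_k)$ is a step from $r_{k-1}$. Its gain is the sum of the gains of its steps, and is thus at least $s$. The chain is a **greedy decomposition** if each $f_k$ is a shortest feature of $r_{k-1}$ and $r_s$ has no feature.

Ties between shortest features, and between their residuals, may be broken arbitrarily.

**Definition 2.3.** The **weight** of $x$ is $2^{-l(x)}$. **Level** $\nu$ consists of the lengths in $[2^\nu,2^{\nu+1})$ and the strings of these lengths. The distribution $P_\nu(x):=2^{-\nu-l(x)}$ on level $\nu$ picks a uniform length and then a uniform string of that length.

All intervals below are intervals of integers.

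### 2.4 Basic properties

The first two lemmas produce features.

**Lemma 2.1 (Splitting).** *There is a constant $c_0$ such that for all $x$ and $j$ there are $f,r$ with $f(r)=x$, $l(r)=j$ and*

$$l(f)\le\max\{K(x\mid j)-j,\,0\}+c_0 .$$

*In particular, $(f,r)$ is a step if both $j$ and $K(x\mid j)$ are less than $l(x)-c_0$.*

**Proof.** Let $p$ be a shortest program for $x$ given $j$. Let $r$ be its first $j$ bits, padded with zeros if necessary, and let $q$ be the rest. Consider the algorithm that runs $U$ with condition $l(r)$ and supplies program bits first from $r$ and then from its own input. It reads exactly $q$ and prints $x$. ∎

**Lemma 2.2 (Pointing).** *Let $\pi$ be a partial computable function of two arguments. The following holds for all sufficiently large $a$. If $\pi(a,j)=n$ for $2^a$ consecutive numbers $j\le n-a$, then every string of length $n$ admits a step whose residual length is one of these numbers.*

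**Proof.** Given $x$, choose among these numbers the $j$ whose last $a$ binary digits are the first $a$ bits of $x$. Given $j$, the string $x$ is described by $a$ followed by its remaining $\pi(a,j)-a$ bits. Hence $K(x\mid j)\le n-a+O(\log a)$, and Lemma 2.1 applies for large $a$. ∎

The next statements limit the supply of features.

**Lemma 2.3 (Capacity).** *For every interval $H$, the sum of $2^{-l(f(r))}$ over all steps $(f,r)$ with room in $H$ is at most $(|H|+1)/2$.*

**Proof.** A step with room $\rho$ contributes $2^{-(\rho-l(r))-1}\cdot2^{-l(r)-l(f)}$, where $l(r)\le\rho$. By (1), the second factors sum to at most $1$ for each value of $l(r)$. So each value $l(r)\in H$ contributes at most $1/2$, and the value $l(r)=\min H-e$ with $e\ge1$ contributes at most $2^{-e-1}$. ∎

**Corollary 2.1.** *Let $I$ be an interval of $W$ lengths, with $W$ even. The strings with $l(x)\in I$ and $\varphi(x)>W/2$ have total weight at least $W/4$.*

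**Proof.** Steps from strings with $l(x)\in I$ that have $1\le l(f)\le W/2$ have their rooms in an interval of size $3W/2-1$. They account for weight at most $3W/4$ out of $W$. ∎

**Lemma 2.4.** *For each $s\ge1$, the sum of $P_\nu(x)\,2^{\mathrm{gain}}$ over all $s$-step chains from strings $x$ of level $\nu$ is at most $2$. Consequently, the set $Y_g$ of strings having a chain of gain at least $g\ge1$ satisfies $P_\nu(Y_g)\le2(g+1)2^{-g}$.*

**Proof.** A chain contributes $2^{-\nu-l(r_s)-\sum_kl(f_k)}$. Summing over $f_1$, then $f_2$, and so on, and using (1), leaves at most $2^{-\nu-l(r_s)}$. There are at most $2^{\nu+1}$ possible lengths $l(r_s)$, which gives the first claim. The second follows by summing $2\cdot2^{-\max\{s,g\}}$ over $s\ge1$. ∎

## 3 A single compression step

### 3.1 Which strings have features

Let $C_2(x):=\min\{l(f)+l(r):f(r)=x\}$. Then $x$ has a feature if and only if $C_2(x)<l(x)$. An interpreter for plain descriptions shows that $C_2(x)\le C(x)+O(1)$. The exact value reflects the bits that can be stored in $l(r)$.

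**Theorem 3.1 (Two-part complexity).** *If $C(x)\ge1$ and $\nu=\lfloor\log C(x)\rfloor$, then*

$$C_2(x)=K(x\mid\nu)-\nu+O(1).$$

**Proof.** We may assume that $\nu$ is large. An optimal pair $(f,r)$ has $l(r)\le C(x)+O(1)<2^{\nu+2}$. Writing $l(r)$ with $\nu+2$ bits, followed by $r$ and $f$, gives $K(x\mid\nu)\le\nu+C_2(x)+O(1)$.

Conversely, let $p$ be a shortest program for $x$ given $\nu$, so that $l(p)\ge2^\nu-O(\log\nu)$. Let $w$ be its first $\nu-2$ bits, and let $j$ be the number with binary expansion $1w$. Since $j$ determines $\nu$ and $w$, we have $K(x\mid j)\le l(p)-\nu+O(1)$. Also $j<2^{\nu-1}\le l(p)-\nu$. Lemma 2.1 gives $C_2(x)\le l(p)-\nu+O(1)$. ∎

**Corollary 3.1.** *Let $n=l(x)$ and $\delta=|d(x)|+|d(n)|+2$. Then*

$$l(x)-C_2(x)=d(x)+d(n)+O(\log\delta).$$

**Proof.** If $C(x)<n/2$, then $\delta>n/2$. The claim follows because $C_2(x)-C(x)$ and $d(n)$ are both $O(\log n)$.

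Otherwise we may use $\nu=\lfloor\log n\rfloor$ in Theorem 3.1. For any string $y$, the numbers $l(y)$ and $C(y)$ determine each other given $d(y)$. Levin's formula therefore yields

$$K(y\mid l(y))=l(y)-d(y)+O(\log(|d(y)|+2)).$$

We apply this to $x$ and to the binary expansion of $n$. In particular, $K(n\mid\nu)$ is described by $O(\log\delta)$ bits given $n$. By symmetry of information,

$$K(x\mid\nu)=K(n\mid\nu)+K(x\mid n)+O(\log\delta)=\nu-d(n)+n-d(x)+O(\log\delta).\qquad∎$$

Thus a string has a feature as soon as either the string or its length has a large enough deficiency. If both deficiencies are bounded, so are the gains of all its steps. The two sources of features behave very differently, as the first never produces long shortest features.

**Theorem 3.2 (Compressible strings).** *There is a constant $c$ such that $\varphi(x)\le c$ whenever $K(x)<l(x)$ or $d(x)>c$.*

**Proof.** Let $c_1$ be the length of an interpreter for plain descriptions. Like the universal feature of [5, Lemma 2.2], it is a feature of every $x$ with $d(x)>c_1$.

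Let $N_n$ be the number of strings of length $n$ with $K(x)<n$. By (1), $\sum_nN_n2^{-n}\le1$. So for each $a$ we have $N_n\le2^{n-a}$ for all large $n$. Such a string is then determined by $a$ and its index in an enumeration, written with exactly $n-a$ bits. Hence $d(x)\ge a-O(\log a)$, which exceeds $c_1$ for a suitable fixed $a$. Each of the finitely many remaining strings with $K(x)<l(x)$ has its shortest program as a feature, with empty residual. ∎

### 3.2 On the number of shortest features

Many features of the same length would give $x$ a high probability, and the coding theorem would then supply a shorter one. This adapts the classical argument that a string has few shortest programs [4].

**Theorem 3.3 (The number of shortest features).** *There is a constant $c$ such that every string has at most $c$ shortest features. If $\varphi(x)>c$, then every step from $x$ that uses a shortest feature has gain at most $c$.*

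**Proof.** Let $n=l(x)$ and $k=\varphi(x)<\infty$. If $k\le c_0$, there are at most $2^{c_0}$ shortest features. Suppose $k>c_0$ and put $\rho=n-k-1$. Then

$$K(x\mid\rho)\ge n-1-c_0, \tag{2}$$

since otherwise Lemma 2.1 gives a feature shorter than $k$ with a residual of length $\rho$. Define

$$\mu(y\mid j):=\sum_{f(r)=y,\ l(r)\le j}\frac{2^{-l(f)-l(r)}}{(j-l(r)+1)(j-l(r)+2)} .$$

This function is lower semicomputable, and $\sum_y\mu(y\mid j)\le1$ by (1). A step from $x$ with $l(f)=k$ and gain $g$ contributes $2^{g-n}/(g(g+1))$ to $\mu(x\mid\rho)$. By (2) and the coding theorem, the sum of $2^g/(g(g+1))$ over these steps is $O(1)$. Each term is at least $2/3$, and the terms tend to infinity with $g$. So both the number of these steps and their gains are bounded. ∎

### 3.3 The length of the shortest descriptive map

Although shortest features are few, advice is needed to find one. It suffices to name its scale and its position among the steps of that scale. Each turns out to have only $O(\log n)$ possible values.

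**Theorem 3.4 (Short descriptive maps).** *Let $f^*$ be a shortest feature of a string $x$ of length $n$, let $f'^*$ be a shortest descriptive map for it, and let $r=f'^*(x)$. Then $l(f'^*)$ and $K(f^*,r\mid x)$ are at most $2\log\log n+O(1)$.*

**Proof.** Let $k=l(f^*)$. If $k$ is below a fixed constant, a search for a residual of $f^*$ is a descriptive map of constant length, and both claims hold. So assume that $k$ is large. Put $i=\lfloor\log k\rfloor$ and $W=2^{i-3}$, and let $n_0$ be $n$ rounded down to a multiple of $W$.

Let $M(y)$ be the number of steps from $y$ of scale $i$. For $l(y)\in[n_0,n_0+W)$, their rooms lie in an interval of size less than $9W$. By Lemma 2.3, the sum of $2^{-l(y)}M(y)$ over these $y$ is at most $5W$. The coding theorem gives a program $p$ for $x$ given $(n_0,i)$ with

$$l(p)\le n+\log W-\log M(x)+O(1).$$

Let $z<W$ be the number formed by the first $\log W$ bits of $p$, padded if necessary, and put $j=n_0-2W+z$. Then $W<n-j<3W<k$ and $j>n/2$. From $j$ and $i$ one computes $n_0$ and $z$. Since $i\le\log(2j)$, given $j$ the number $i$ has a fixed-length code of $\log\log n+O(1)$ bits. Therefore

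$$K(x\mid j)\le\log\log n+\max\{n-\log M(x),0\}+O(1).$$

A step with residual length $j$ would have a feature shorter than $k$. As $W>c_0$, Lemma 2.1 implies $K(x\mid j)\ge n-c_0$. Comparing the two bounds gives $M(x)=O(\log n)$.

Given $x$, the step $(f^*,r)$ is specified by $i$ and its index in an enumeration of the steps from $x$ of scale $i$. Both have fixed-length codes of $\log\log n+O(1)$ bits. Finally, $l(f'^*)\le K(r\mid x)$. ∎

Both pieces of advice are necessary. The proof plays against lists of candidates, as in the proof by Bauwens and Shen [3] of Gács's theorem [6] on the complexity of complexity. It also passes repeatedly to a heavily loaded subinterval, as in lower bounds for online load balancing [1].

We offer shorter and shorter features to all strings in an interval of lengths. Either their lists of candidates grow, or the machine answers with much shorter features and uses up capacity. Neither can go on for long.

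**Theorem 3.5 (The factor 2 is optimal).** *Every sufficiently high level contains a string $x$ with a feature such that, with $n=l(x)$, every descriptive map for a shortest feature of $x$ has length at least*

$$2\log\log n-2\log\log\log n-O(1).$$

*The same lower bound holds for $K(f^*\mid x)$, for every shortest feature $f^*$ of $x$.*

**Proof.** We describe a procedure with parameters $a$ and $\nu$ that defines values $\pi(a,j)$ for $j$ of level $\nu$. Let $Q$ be the largest power of two not exceeding $\nu/(200\log\nu)$, and let $T=Q/2^{a+1}$. The procedure runs only if $T\ge2$. Put

$$L(x):=\{j:K(j\mid x)<2\log T\},\qquad\text{so that }|L(x)|<T^2.$$

*The potential.* Enumerate all steps and all lists $L(x)$. For an interval $H$, define from the data enumerated so far

$$\alpha(H):=\frac1{|H|}\sum_{l(x)\in H}2^{-l(x)}\,|L(x)\setminus H|,\qquad
\beta(H):=\frac1{|H|}\sum_{\substack{\text{steps }(f,r)\text{ with room in }H\\ l(f(r))\notin H}}2^{-l(f(r))}.$$

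Let $\Phi(H):=\alpha(H)/T+Q\beta(H)$. This quantity never decreases with time. Since $\alpha\le T^2$, and $\beta\le1$ by Lemma 2.3, we always have $0\le\Phi(H)\le2Q$.

The procedure starts with $J=[2^\nu,2^{\nu+1})$ and attempts $65Q$ rounds. A round cuts $J$ into $Q$ *cells* of $W=|J|/Q$ lengths each, and replaces $J$ by a cell on which $\pi(a,\cdot)$ is still undefined. As $Q^{65Q}\le2^{\nu/2}$, we always have $W\ge2^{\nu/2}\ge\max\{a,2\}$. We show that a completed round raises $\Phi(J)$ by at least $1/32$.

*One round.* Let $\Phi_0$ be the value of $\Phi(J)$ at the start of the round. For a cell $H$, let $u(H)$ be computed at that moment like $\Phi(H)$, but with "$\setminus H$" and "$\notin H$" replaced by "$\setminus J$" and "$\notin J$". Then $u(H)\le\Phi(H)$, and the mean of $u$ over all cells is $\Phi_0$.

If some cell has $u(H)\ge\Phi_0+1/32$, pass to it. Otherwise

$$\text{on every family of at least }Q/4\text{ cells, the mean of }u\text{ is at least }\Phi_0-3/32. \tag{3}$$

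Choose a cell $I$ in the right half of $J$ with $u(I)\ge\Phi_0-3/32$. Cut the left half, from left to right, into blocks $B_1,\dots,B_T$ of $2^a$ cells each. For $h=1,\dots,T$ do the following.

1. For $m=1,\dots,W$, let $\pi(a,\cdot)$ send the $m$-th group of $2^a$ consecutive numbers in $B_h$ to the $m$-th element of $I$. Note that $\pi(a,j)-j\ge W\ge a$.
2. Wait until, for every $x$ with $l(x)\in I$, a step from $x$ has appeared whose room is at least $\min B_h$ and has appeared in $L(x)$. Fix one such step for each $x$, and call its room $\rho_h(x)$.
3. If the strings with $\rho_h(x)\in B_h$ have weight less than $W/8$, leave the loop.

Suppose first that instruction 3 never applies. The list elements $\rho_h(x)\in B_h$ are distinct for distinct $h$. They lie in $J\setminus I$, so they count in $\Phi(I)$ but not in $u(I)$. Each $h$ thus adds at least $1/8$ to $\alpha(I)$, and

$$\Phi(I)\ge u(I)+1/8\ge\Phi_0+1/32.$$

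Pass to $I$.

Suppose instead that the loop is left at $h$. Let $\mathcal H$ be the family of cells to the right of $B_h$ other than $I$. It has at least $Q/2-1\ge Q/4$ members, and $\pi(a,\cdot)$ is undefined on all of them. By Lemma 2.3, the strings with $\rho_h(x)\in I$ have weight at most $3W/4$. Hence strings of weight at least $W/8$ have $\rho_h(x)$ in a cell of $\mathcal H$. Their steps start at lengths in $I\subseteq J$, so they count in $\Phi$ but not in $u$. Therefore

$$\sum_{H\in\mathcal H}(\Phi(H)-u(H))\ge Q/8 .$$

Together with (3), this gives a cell $H\in\mathcal H$ with $\Phi(H)\ge\Phi_0+1/32$. Pass to it.

*Conclusion.* Since $65Q/32>2Q$, the procedure cannot complete all its rounds. So it waits forever in instruction 2, for some $I$ and $h$, on account of some string $x$.

The function $\pi$ is partial computable: on input $(a,j)$, run the procedure with $\nu=\lfloor\log j\rfloor$. Fix an $a$ for which Lemma 2.2 holds. Then $x$ has a step with residual length in $B_h$. The room $\rho=n-\varphi(x)-1$ of its shortest features is therefore at least $\min B_h$. As the wait never ends, $\rho\notin L(x)$, that is,

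$$K(\rho\mid x)\ge2\log T=2\log\nu-2\log\log\nu-O(1).$$

Any shortest feature determines $\rho$ given $x$, which proves the bound on $K(f^*\mid x)$. It also shows that $\varphi(x)$ is large when $\nu$ is large. By Theorem 3.3, every residual of a shortest feature then has length $\rho-O(1)$. So a descriptive map and $O(1)$ further bits also determine $\rho$ given $x$. ∎

## 4 The distribution of feature lengths

### 4.1 A coding theorem for features

If incremental compression is stopped at the first residual with $K(r)\ge l(r)$, Theorem 3.2 shows that all its features have bounded length. We now let it run for as long as features exist.

Say that a chain **exhibits** the tuple $\mathbf i=(i_1,\dots,i_t)$ with tolerance $c$ if there are indices $1=k_1<k_2<\dots<k_t$ with $|\log l(f_{k_q})-i_q|\le c$ for all $q$.

**Theorem 4.1 (Distribution of feature lengths).** *For each $t\ge1$ there is a constant $c$ with the following property. Let $\nu\ge c$, and let $0\le i_1\le\dots\le i_t\le\nu$ be integers. Then each of the events*

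- *"every greedy decomposition of $x$ exhibits $\mathbf i$ with tolerance $c$",*
- *"some chain from $x$ exhibits $\mathbf i$ with tolerance $c$"*

*has $P_\nu$-probability $\Theta(2^{-K(\mathbf i\mid\nu)})$. The implied constants depend only on $t$ and $U$.*

**Proof.** Every string has a greedy decomposition, possibly empty, so the first event is contained in the second. We bound the second from above and the first from below.

*Upper bound.* For any $t$-tuple $\mathbf j$, let $Z_{\mathbf j}$ be the set of strings having a chain in which some $t$ steps, taken in order, have scales exactly $\mathbf j$. A chain of $s$ steps witnesses at most $\binom st$ tuples and has gain at least $s$. By Lemma 2.4,

$$\sum_{\mathbf j}P_\nu(Z_{\mathbf j})\le\sum_s\binom st\,2\cdot2^{-s}=4 .$$

These probabilities are lower semicomputable, so $P_\nu(Z_{\mathbf j})=O(2^{-K(\mathbf j\mid\nu)})$. For any fixed $c$, the second event is covered by $O(1)$ sets $Z_{\mathbf j}$, each with $K(\mathbf j\mid\nu)=K(\mathbf i\mid\nu)+O(1)$.

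*Marked lengths.* For the lower bound we write the tuple into the digits of the length. Given $a$ and a number $n$ of level $\nu$, read the digits of $n$ after the leading $1$ from left to right. For $q=t,t-1,\dots,1$:

1. Read a self-delimiting program $p_q$ for $U$ with condition $(\nu,p_t,\dots,p_{q+1})$. Call its output $i_q$.
2. Skip digits until exactly $i_q$ remain.
3. Read $a+2$ digits and check that all are ones.

If every instruction succeeds, we say that $n$ is *marked* by $\mathbf i$. A number is marked by at most one tuple, and the marking relation is enumerable.

Define $\pi_q(a,j)$ by running this procedure on $j$ through instruction 2 for $q$. If the remaining digits have the form $0zw$ with $l(w)=a$, replace them by $1^{a+1}z$ and output the resulting number. Fix $a\ge1$ so that Lemma 2.2 holds for $\pi_1,\dots,\pi_t$. Put $W_q:=2^{i_q-a-2}$.

Let $n$ be marked by $\mathbf i$, and let $n-W_q\le n'\le n$. The last $i_q$ digits of $n$ begin with $a+2$ ones. So the last $i_q$ digits of $n'$ have the form $1^{a+1}z$, and its other digits are those of $n$. Hence $\pi_q$ sends $2^a$ consecutive numbers $j$ to $n'$, and they satisfy $a\le2^{i_q-2}\le n'-j<2^{i_q}$. By Lemma 2.2,

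$$\text{every string with length in }[n-W_q,\,n]\text{ has a feature shorter than }2^{i_q}. \tag{4}$$

*The probability of a mark.* Put $i_{t+1}:=\nu$. Call $\mathbf i$ *$b$-spaced* if $i_1\ge b$ and $i_{q+1}-i_q\ge b$ for $1\le q\le t$. Let $X_{\mathbf i}$ be the set of strings of level $\nu$ whose length is marked by $\mathbf i$.

Choose $p_t,\dots,p_1$ successively as shortest programs for $i_t,\dots,i_1$ under the conditions of instruction 1. The condition of $p_q$ determines $i_{q+1}$, so $l(p_q)\le2\log(i_{q+1}-i_q)+O(1)$. There is thus a constant $b_0\ge a+3$ such that, for $b_0$-spaced tuples, all programs and runs of ones fit into their places. Moreover,

$$l(p_t)+\dots+l(p_q)=K(i_q,\dots,i_t\mid\nu)+O(1).$$

The inequality "$\ge$" holds because the programs describe the tuple. For "$\le$", use downward induction on $q$ and put $y=(i_{q+1},\dots,i_t)$. By the induction hypothesis, the condition of $p_q$ and $O(1)$ further bits determine $y$ and $K(y\mid\nu)$. Hence $l(p_q)\le K(i_q\mid y,K(y\mid\nu),\nu)+O(1)$, and symmetry of information completes the induction.

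Prescribing these programs and the $t(a+2)$ ones, and leaving the other digits free, gives for every $b_0$-spaced tuple

$$P_\nu(X_{\mathbf i})=\Omega(2^{-K(\mathbf i\mid\nu)}). \tag{5}$$

*Discarding atypical strings.* The sets $X_{\mathbf i}$ are disjoint. By Lemma 2.4, the lower semicomputable function

$$\mu(\mathbf i\mid\nu,g):=P_\nu(X_{\mathbf i}\cap Y_g)\,2^g/(2g+2)$$

sums to at most $1$ over $\mathbf i$. The coding theorem and the bound $K(g)\le2\log g+O(1)$ give

$$P_\nu(X_{\mathbf i}\cap Y_g)=O\big(g^32^{-g}\,2^{-K(\mathbf i\mid\nu)}\big).$$

By (5), we can fix a constant $g$ that makes this at most $P_\nu(X_{\mathbf i})/8$ for all $\nu$ and all $b_0$-spaced tuples.

The mark does not depend on the last $i_1-a-2$ digits. So the marked lengths form a disjoint union of intervals of size $W_1$. By Corollary 2.1, the strings with $\varphi(x)>W_1/2$ carry at least a quarter of $P_\nu(X_{\mathbf i})$. Consequently, the set

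$$X'_{\mathbf i}:=\{x\in X_{\mathbf i}\setminus Y_g:\ \varphi(x)>W_1/2\}$$

has probability at least $P_\nu(X_{\mathbf i})/8$.

*Forcing the decomposition.* Fix $b\ge b_0$ with $2^{b-a-2}\ge2g$, and let $\mathbf i$ be $b$-spaced. Take $x\in X'_{\mathbf i}$ of length $n$ and any greedy decomposition of $x$. It has gain less than $g$, and therefore fewer than $g$ steps.

For each $q$, consider the initial steps that start from strings of length at least $n-W_q$. By (4), their features are shorter than $2^{i_q}$, and the decomposition cannot end at such a string. These steps therefore reduce the length by more than $W_q\ge2g$. Their features have total length greater than $W_q-g\ge W_q/2$, so one of them satisfies

$$W_q/(2g)<l(f_{k_q})<2^{i_q}.$$

We can take $k_1=1$, because $\varphi(x)>W_1/2$. All features up to index $k_q$ are shorter than $2^{i_q}\le W_{q+1}/(2g)$, so $k_{q+1}>k_q$. The decomposition thus exhibits $\mathbf i$ with tolerance $b$.

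*Arbitrary tuples.* If $\nu\ge(t+1)b$, put $i'_q:=\min\{i_q+qb,\ \nu-(t+1-q)b\}$. The tuple $\mathbf i'$ is $b$-spaced, it satisfies $|i'_q-i_q|\le tb$, and $K(\mathbf i'\mid\nu)\le K(\mathbf i\mid\nu)+O(1)$. Applying the above to $\mathbf i'$ proves the theorem with $c=(t+1)b$. ∎

For $t=1$ the theorem gives the law of the shortest feature:

$$P_\nu\big(|\log\varphi(x)-i|\le c\big)=\Theta\big(2^{-K(i\mid\nu)}\big).$$

Scales that are computable from $\nu$ have bounded conditional complexity, which yields the following.

**Corollary 4.1.** *Let $n=l(x)$ and fix $t$. With suitable implied constants, each of the following events has $P_\nu$-probability bounded away from zero as $\nu\to\infty$:*

- *$\varphi(x)=\Theta(\log n)$;*
- *$\varphi(x)=\Theta(\sqrt n)$;*
- *$\varphi(x)=\Theta(n)$, and every greedy decomposition of $x$ contains $t$ features of length $\Theta(n)$.*

### 4.2 A special case: lengths that are powers of two

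Near a power of two, pointers are available at all scales at once. A random string of such a length unfolds into a whole hierarchy of features.

**Theorem 4.2 (A hierarchy of features).** *Fix $d_0$. Let $n$ be a large power of two, and let $x$ have length $n$ and $d(x)\le d_0$. Every greedy decomposition of $x$ has $s=\Theta(\log n)$ steps. The sums $S_k:=l(f_1)+\dots+l(f_k)$ satisfy $\log(1+S_k)=\Theta(k)$ for $1\le k\le s$, and $S_s=\Theta(n)$.*

**Proof.** Let $\pi(a,j):=N+1-\lfloor(N-j)/2^a\rfloor$, where $N$ is the least power of two greater than $j$. Fix $a$ as in Lemma 2.2. Suppose that $e\ge0$ satisfies

$$2^a(e+2)\le n/2. \tag{6}$$

Then the $2^a$ numbers $j$ with $2^a(e+1)\le n-j<2^a(e+2)$ point to $n-e$ and are at most $n-e-a$. So every string of length $n-e$ has a feature shorter than $2^a(e+2)$. If (6) fails, any feature of such a string is shorter than $n<2^{a+1}(e+2)$. With $e_k:=n-l(r_k)$, we obtain in both cases

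$$l(f_{k+1})<2^{a+1}(e_k+2). \tag{7}$$

Let $g_k:=e_k-S_k$ be the gain of the first $k\ge1$ steps, so that $k\le g_k\le e_k$. Describe $x$ by self-delimiting codes of $k$, $e_k$ and $g_k$, followed by $r_kf_k\cdots f_1$. This last part has length $n-g_k$. The decoder thus learns $n$ and $l(r_k)$, and can then run the features in turn. Hence $C(x)\le n-g_k+O(\log e_k)$, and $d(x)\le d_0$ gives

$$k\le g_k=O(\log e_k).$$

It follows that $e_k=O(S_k)$ and $k=O(\log(1+S_k))$. By (7), $S_{k+1}=O(S_k+1)$, so $\log(1+S_k)=O(k)$. Finally, $r_s$ has no feature, so (6) fails for $e_s$. Thus $S_s=\Theta(n)$ and $s=\Theta(\log n)$. ∎

### 4.3 Comparison of bounds

| | Franz et al. [5] | This paper |
|---|---|---|
| Strings with a feature | all compressible strings | best gain $\approx d(x)+d(n)$ |
| Shortest feature if $K(x)<n$ | $O(1)$ if $n-K(x)$ exceeds a constant | $O(1)$ |
| Number of shortest features | $n^{O(1)}$ | $O(1)$ |
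| Shortest descriptive map, worst case | $O(\log n)$ | $(2+o(1))\log\log n$ |
| Probability that $\varphi(x)\approx2^i$ | open | $\Theta(2^{-K(i\mid\nu)})$ |

*Table 1. Here $n=l(x)$, and the worst case is taken over a level.*

## 5 Discussion

### 5.1 Relationship to Martin-Löf randomness

By [5, Theorem 5.1], each individual feature defines a randomness test. Our results are consistent with this, but they show that having some feature is no evidence against randomness. By Corollary 3.1, there are lengths at which every string has one. Nor is a rich decomposition such evidence: Theorem 4.2 produces one from coin tosses. By Theorem 3.2, a long shortest feature in fact certifies that the string is incompressible.

### 5.2 Generality

The results do not depend on the universal machine. The existence of long shortest features does depend on the convention of [5], standard for conditional prefix complexity, that a feature is self-delimiting *given its residual*.

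Suppose instead that features come from one prefix-free set fixed in advance, and let $V(f,r)$ be a universal decoder of that kind. Put $V'(11f,r):=V(f,r)$. At most $\sum_f2^{n-2-l(f)}\le2^{n-2}$ strings of length $n$ have a feature of the form $11f$. Let $V'(0,r)$ be the string with index $r$ in an enumeration of these strings for $n=l(r)+2$. Then $V'$ is universal, and every string with a feature has a one-bit feature. Under the stricter convention, shortest features of intermediate size can therefore be removed by changing the machine. Under the convention of [5], Theorem 4.1 shows that they cannot.

## 6 Conclusions

Random strings have features, and they are the only strings whose shortest features can be long. The sizes of these features follow the universal distribution, which answers the question of [5] on how often a string divides into several pieces of intermediate size. Two quantitative questions remain: the second-order term between Theorems 3.4 and 3.5, and the best dependence on $t$ of the constants in Theorem 4.1.
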